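# A Short Proof of the Martingale Characterizations for q-Learning in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the erratum to "q-Learning in Continuous Time", Jia and Zhou characterize the value function and the q-function of a policy by martingale conditions along discretely sampled trajectories. We give a shorter proof. A derivative at the initial time identifies the q-function, and one expectation then gives both the value function and optimality. For identification, a local martingale on one arbitrary grid per starting point is enough. Two subsidiary assertions of the erratum rest on unstated conditions. We state these conditions and show by examples that neither can be dropped.

**Keywords:** continuous-time reinforcement learning, q-function, local martingale, discrete sampling

## 1 Introduction

Jia and Zhou (2023) base continuous-time q-learning on martingale characterizations of the q-function. Their formulation drew an independent action at every instant, which raises a measurability problem (Szpruch et al., 2024; Bender and Thuan, 2024). Their erratum therefore restates the theory for the grid sampling of Jia et al. (2025). Its main results are Theorem 6, which identifies the q-function from the value function, and Theorem 7, which identifies the two jointly. This note proves both from Itô's formula and textbook facts about martingales and stochastic differential equations.

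### 1.1 Earlier Proofs and the Simplification

The erratum first shows that the error $f$ in a candidate q-function integrates to zero along sampled paths. We keep this step and replace the three that follow it.

| Step | Erratum | This note |
|---|---|---|
| $f\equiv0$ | Contradiction, using a neighborhood, a grid fitted to it, an exit time, Lebesgue's differentiation theorem and an event of positive probability | Differentiate at the initial time |
| Value function | Uniqueness for the Feynman–Kac equation, which Jia and Zhou (2023) take from viscosity theory | Take an expectation in Itô's formula |
| Optimality | The policy improvement theorem and Proposition 8 of Jia and Zhou (2023) | The same expectation, with $\log y\le y-1$ |

The first replacement works because a sampled action process is right-continuous. At the initial time the state is deterministic and the action has full support, so that instant already tests every action.

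The localization argument recurs in later work, such as Bo et al. (2024). The most condensed version we know, in Liu (2026), still argues by contradiction with a chosen first cell and neighborhoods of the state and action. Asero et al. (2026) treat nonsmooth value functions by backward stochastic differential equations, but require an elliptic diffusion coefficient that does not depend on the action. Closest in spirit to our first step is Theorem 3.2 of Cheng et al. (2025) on deterministic policies, whose hypothesis prescribes only the initial right limit of the action process. Bielecki et al. (2026) and Meng et al. (2026) give analogous characterizations for jump models. We have not compared their proofs with ours in full.

The implications from the martingale property to identification and optimality in Theorems 6 and 7 are proved below with no added hypothesis. Two other assertions need a correction:

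- The correct functions always give a local martingale. To make it a true martingale, the erratum appeals to moment estimates, which presupposes a growth bound. Gao et al. (2024) state such a bound explicitly.
- The normalization identity in Theorem 6 requires a continuous entropy term.

Section 3 shows that each assertion is false without its condition.

### 1.2 Sampled and Exploratory Processes

We use the setting of Jia and Zhou (2023, Assumption 1 and Definition 1), with action space $\mathcal A\subset\mathbb R^m$, discount rate $\beta\ge0$ and temperature $\gamma\ge0$. Statements that divide by $\gamma$ assume $\gamma>0$.

The functions $b,\sigma,r,h$ are continuous. The coefficients $b,\sigma$ are Lipschitz and of linear growth in $x$, uniformly in $(t,a)$. The rewards $r$ and $h$ grow polynomially in $(x,a)$ and $x$, respectively.

An admissible policy $\pi\in\Pi$ is a measurable family of densities $\pi(\cdot|t,x)$, each with support $\mathcal A$. In total variation it is continuous in $(t,x)$ and uniformly Lipschitz in $x$. Its moments and its entropy $\mathcal E_\pi(t,x)=-\int_{\mathcal A}\pi\log\pi\,\mathrm da$ grow polynomially in $x$.

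Fix $(t,x)$ and a grid $t=s_0<\dots<s_n=T$. The *sampled process* under $\pi$ solves

$$\mathrm dX_s=b(s,X_s,a_s)\,\mathrm ds+\sigma(s,X_s,a_s)\,\mathrm dW_s,\qquad X_t=x.$$

Here $a_{s_i}$ is drawn from $\pi(\cdot|s_i,X_{s_i})$ with fresh independent randomness and is held on $[s_i,s_{i+1})$. The filtration records $W$ and the draws made so far.

The *exploratory process* $\tilde X$ under $\pi$ is the Markov diffusion started at $(t,x)$ with drift $\int b\,\pi\,\mathrm da$ and covariance matrix $\int\sigma\sigma^\top\pi\,\mathrm da$. We take its well-posedness as part of the model, since it defines the value function. Writing

$$\langle g\rangle_\pi(t,x)=\int_{\mathcal A}\big[g(t,x,a)-\gamma\log\pi(a|t,x)\big]\pi(a|t,x)\,\mathrm da,$$

that function is

$$J(t,x;\pi)=\mathbb E\Big[\int_t^Te^{-\beta(u-t)}\langle r\rangle_\pi(u,\tilde X_u)\,\mathrm du+e^{-\beta(T-t)}h(\tilde X_T)\Big].\tag{1}$$

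Let $\mathcal C$ consist of the functions in $C^{1,2}([0,T)\times\mathbb R^d)\cap C([0,T]\times\mathbb R^d)$ of polynomial growth. For $v\in\mathcal C$ and $t<T$, put

$$Qv(t,x,a)=\partial_tv+b^\top\partial_xv+\tfrac12\operatorname{tr}(\sigma\sigma^\top\partial_x^2v)-\beta v+r.$$

The q-function of $\pi$ is $q(\cdot\,;\pi)=QJ(\cdot\,;\pi)$. The optimal q-function is $QJ^*$, where $J^*=\sup_{\pi\in\Pi}J(\cdot\,;\pi)$. These definitions presuppose that the value function concerned lies in $\mathcal C$. Values at $t=T$ are understood by continuity, so it suffices to identify q-functions for $t<T$. Local martingales are taken on $[t,T)$.

We use two standard facts.

**(F1)** A continuous local martingale of finite variation is almost surely constant (Revuz and Yor, 1999, Section IV.1).

**(F2)** By linear growth of the coefficients, $\sup_s|X_s|$ and $\sup_s|\tilde X_s|$ have finite moments of all orders (Krylov, 1980, Section 2.5). By admissibility, so do the finitely many sampled actions.

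## 2 Martingale Characterizations from the Initial Drift

For $v\in\mathcal C$ and a continuous $g:[0,T]\times\mathbb R^d\times\mathcal A\to\mathbb R$, define along a sampled process

$$M^{v,g}_s=e^{-\beta s}v(s,X_s)+\int_t^se^{-\beta u}(r-g)(u,X_u,a_u)\,\mathrm du.$$

The following condition serves only to pass from local to true martingales.

**(G)** Either $\partial_xv$ grows polynomially in $x$, or $g$ grows polynomially in $(x,a)$, uniformly in time.

The first lemma identifies $g$ from $v$.

**Lemma 1** *Let the actions be sampled from any $\mu\in\Pi$.*

*(a) If $M^{v,g}$, started at $(t,x)$ with $t<T$, is a local martingale for one grid, then $g(t,x,\cdot)=Qv(t,x,\cdot)$.*

*(b) If $g=Qv$, then $M^{v,g}$ is a local martingale for every starting point and grid. Under (G) it is a martingale on $[t,T]$.*

**Proof** With $f=Qv-g$, Itô's formula gives, for $s<T$,

$$M^{v,g}_s=M^{v,g}_t+\int_t^se^{-\beta u}f(u,X_u,a_u)\,\mathrm du+\int_t^se^{-\beta u}(\partial_xv^\top\sigma)(u,X_u,a_u)\,\mathrm dW_u.\tag{2}$$

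(a) By (F1), the first integral is almost surely zero for all $s$. Its integrand is right-continuous, so differentiating at $s=t$ gives $f(t,x,a_t)=0$ almost surely. The zero set of $f(t,x,\cdot)$ is thus a closed subset of $\mathcal A$ with $\mu(\cdot|t,x)$-probability one. By full support, it is $\mathcal A$.

(b) If $f=0$, only the stochastic integral remains in (2). By (F2), the first alternative in (G) makes it a square-integrable martingale. The second makes $\sup_s|M^{v,g}_s|$ integrable, so dominated convergence removes the localization. ■

The second lemma compares $v$ with a value function.

**Lemma 2** *Let $\mu\in\Pi$, and let $v\in\mathcal C$ satisfy $v(T,\cdot)=h$. If $\langle Qv\rangle_\mu\le0$ on $[0,T)\times\mathbb R^d$, then $J(\cdot\,;\mu)\le v$. If $\langle Qv\rangle_\mu=0$ there, then $J(\cdot\,;\mu)=v$.*

**Proof** The drift and covariance of $\tilde X$ are $\mu$-averages, so Itô's formula gives

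$$\begin{aligned}N_s&:=e^{-\beta s}v(s,\tilde X_s)+\int_t^se^{-\beta u}\langle r\rangle_\mu(u,\tilde X_u)\,\mathrm du\\&\phantom{:}=N_t+\int_t^se^{-\beta u}\langle Qv\rangle_\mu(u,\tilde X_u)\,\mathrm du+L_s,\end{aligned}\tag{3}$$

where $L$ is a local martingale with $L_t=0$. Along a localizing sequence $\tau_k\uparrow T$ we have $\mathbb EN_{\tau_k}\le N_t$, with equality in the second case. The process $N$ is continuous on $[t,T]$, and $\sup_s|N_s|$ is integrable by (F2). Hence $\mathbb EN_{\tau_k}\to\mathbb EN_T=e^{-\beta t}J(t,x;\mu)$, while $N_t=e^{-\beta t}v(t,x)$. ■

The theorems below carry the numbers they have in the erratum. We begin with the case of a known value function.

**Theorem 6** *Let $\pi\in\Pi$ have value function $J\in\mathcal C$ and q-function $q$, and let $\hat q$ be continuous on $[0,T]\times\mathbb R^d\times\mathcal A$.*

*(i) $\hat q=q$ if and only if $M^{J,\hat q}$, sampled under $\pi$, is a local martingale for every starting point and grid.*

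*(ii) If $\hat q=q$, then $M^{J,\hat q}$ is a local martingale under every $\pi'\in\Pi$, for every starting point and grid.*

*(iii) Suppose that, under some $\pi'\in\Pi$, each $(t,x)$ with $t<T$ has a grid on which $M^{J,\hat q}$ is a local martingale. Then $\hat q=q$.*

*One may read "martingale" for "local martingale" in the hypotheses, and under (G) also in the conclusions. Moreover,*

$$\langle q\rangle_\pi(t,x)=0\tag{4}$$

*at every continuity point of $\gamma\mathcal E_\pi$. For (4) at $t=T$, the derivatives of $J$ that define $q$ are taken to be continuous up to $T$.*

**Proof** Parts (i)–(iii) are Lemma 1 with $v=J$ and $g=\hat q$.

For (4), take $v=J$ and $\mu=\pi$ in (3). By (1) and the Markov property, $N$ is a martingale, so its drift integral vanishes by (F1). Differentiating at $s=t<T$ gives (4) wherever $\langle q\rangle_\pi$ is continuous. The vanishing integral also rules out a strict sign for $\langle q\rangle_\pi$ throughout a neighborhood of $(T,x)$, which covers continuity points with $t=T$.

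It remains to check that $\langle q\rangle_\pi-\gamma\mathcal E_\pi=\int q\,\pi\,\mathrm da$ is continuous. Locally in $(t,x)$ we have $|q|\le C(1+|a|^k)$, so the moment bounds make the integral over $|a|>R$ uniformly small for large $R$. The integral over $|a|\le R$ is continuous by bounded convergence and the continuity of $\pi$ in total variation. ■

Next, both functions are unknown. No smoothness of $J(\cdot\,;\pi)$ is assumed in advance.

**Theorem 7** *Let $\pi\in\Pi$, $\hat J\in\mathcal C$ and a continuous $\hat q$ satisfy*

$$\hat J(T,\cdot)=h,\qquad\langle\hat q\rangle_\pi=0.\tag{5}$$

*(i) $\hat J$ and $\hat q$ are the value function and q-function of $\pi$ if and only if $M^{\hat J,\hat q}$, sampled under $\pi$, is a local martingale for every starting point and grid.*

*(ii) If they are, then $M^{\hat J,\hat q}$ is a local martingale under every $\pi'\in\Pi$, for every starting point and grid.*

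*(iii) Suppose that, under some $\pi'\in\Pi$, each $(t,x)$ with $t<T$ has a grid on which $M^{\hat J,\hat q}$ is a local martingale. Then $\hat J$ and $\hat q$ are the value function and q-function of $\pi$.*

*One may read "martingale" for "local martingale" in the hypotheses, and under (G) also in the conclusions. If these equivalent conditions hold and $\pi(\cdot|t,x)\propto\exp\{\hat q(t,x,\cdot)/\gamma\}$, then $\pi$ is optimal and $\hat J=J^*$.*

**Proof** Part (ii) is Lemma 1(b). In (iii), Lemma 1(a) gives $\hat q=Q\hat J$. Then (5) and Lemma 2 give $\hat J=J(\cdot\,;\pi)$, and so $\hat q=q(\cdot\,;\pi)$. Part (i) is the case $\pi'=\pi$ of the other two.

If $\pi\propto e^{\hat q/\gamma}$, then $\hat q-\gamma\log\pi$ does not depend on $a$, so it is zero by (5). For every $\mu\in\Pi$,

$$\langle Q\hat J\rangle_\mu=\gamma\int_{\{\mu>0\}}\mu\log\frac\pi\mu\,\mathrm da\le\gamma\int_{\{\mu>0\}}(\pi-\mu)\,\mathrm da\le0.\tag{6}$$

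Lemma 2 gives $J(\cdot\,;\mu)\le\hat J=J(\cdot\,;\pi)$. ■

The characterization of the optimal pair is a special case. We state the admissibility of the Gibbs policy explicitly. The erratum uses it when applying Theorem 7 to that policy.

**Theorem 9** *Let $\hat J\in\mathcal C$ satisfy $\hat J(T,\cdot)=h$. Let $\hat q$ be continuous with $\int_{\mathcal A}e^{\hat q/\gamma}\,\mathrm da=1$, and suppose that $\hat\pi=e^{\hat q/\gamma}$ is admissible.*

*(i) If $\hat J=J^*$ and $\hat q=QJ^*$, then $\hat\pi$ is optimal, and $M^{\hat J,\hat q}$ is a local martingale for every admissible policy, starting point and grid. Under (G) it is a martingale.*

*(ii) Suppose that, under some admissible policy, each $(t,x)$ with $t<T$ has a grid on which $M^{\hat J,\hat q}$ is a local martingale. Then $\hat J=J^*$ and $\hat q=QJ^*$.*

**Proof** The martingale assertions in (i) are Lemma 1(b). Since $\langle\hat q\rangle_{\hat\pi}=0$, the rest is Theorem 7 with $\pi=\hat\pi$. ■

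**Remark (ergodic tasks).** The lemmas also apply to Theorem 12 of the erratum, where the data are time-homogeneous and $\beta=0$. Take $v(t,x)=\hat J(x)-\hat Vt$ on any finite horizon. By Lemma 1, the local martingale condition is equivalent to $\hat q=Q\hat J-\hat V$. If also $\langle\hat q\rangle_\pi=0$, Lemma 2 with $h=v(T,\cdot)$ gives

$$\frac1T\,\mathbb E\int_0^T\langle r\rangle_\pi(\tilde X_u)\,\mathrm du=\hat V+\frac{\hat J(x)-\mathbb E\hat J(\tilde X_T)}T.$$

So $\hat V$ is the long-run value of $\pi$ when $\mathbb E\hat J(\tilde X_T)=o(T)$, as the erratum assumes. If $\pi\propto e^{\hat q/\gamma}$, then (6) gives the same display with "$\le$" for every other policy. Hence $\pi$ is optimal among the policies that satisfy this $o(T)$ condition. We make no claim about other competitors.

## 3 The Two Unstated Conditions

Nothing above depends on this section. The first example shows that (G) cannot simply be deleted from Theorems 6 and 7, even on-policy and with a bounded smooth value function.

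**Example 1** Let the state and noise be scalar, with $T=1$, $\beta=0$, $\mathcal A=[-1,1]$, $b=0$ and $\sigma=a^+$. Put $\varepsilon(x)=\frac12e^{-3x^4}$. Let $\pi(a|x)$ equal $\varepsilon(x)$ for $a>0$ and $1-\varepsilon(x)$ for $a\le0$. This policy is admissible, its entropy is continuous, and its exploratory volatility $\sqrt{\varepsilon/3}$ is Lipschitz. The rewards

$$h(x)=\sin(e^{x^4}),\qquad r(x)=-\tfrac16\varepsilon(x)h''(x)-\gamma\mathcal E_\pi(x)$$

are bounded and continuous. Since $\langle Qh\rangle_\pi=0$, Lemma 2 gives $J(t,x;\pi)=h(x)$. The q-function $q=Qh$ is continuous.

Start at $(0,0)$ with the grid $\{0,1\}$. Put $\alpha=a_0^+$, which is independent of $W$ and positive with probability $1/2$. By (2),

$$Y_s:=M^{J,q}_s-M^{J,q}_0=\int_0^s\alpha h'(\alpha W_u)\,\mathrm dW_u.$$

Suppose that $Y$ is a martingale. Doob's inequality $\mathbb P(\sup_s|Y_s|>\lambda)\le\mathbb E|Y_1|/\lambda$ gives $\mathbb E\sup_s|Y_s|^{1/2}<\infty$. By Jensen's inequality and the Burkholder–Davis–Gundy inequality with exponent $1/2$ (Revuz and Yor, 1999, Theorem IV.4.1),

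$$\int_0^1\mathbb E|\alpha h'(\alpha W_u)|^{1/2}\,\mathrm du\le\mathbb E\big([Y]_1^{1/4}\big)\le C\,\mathbb E\sup_s|Y_s|^{1/2}<\infty.$$

But the left side is infinite, because $\int_1^\infty|h'(x)|^{1/2}e^{-cx^2}\,\mathrm dx=\infty$ for every $c>0$. Indeed, the substitution $y=e^{x^4}$ turns the integrand into $|\cos y|^{1/2}(4x^3y)^{-1/2}e^{-cx^2}$, which is at least $|\cos y|^{1/2}/y$ for large $y$. So $M^{J,q}$ is not a martingale.

The entropy condition is necessary as well as sufficient. If (4) holds on $[0,T)\times\mathbb R^d$, then $\gamma\mathcal E_\pi=-\int q\,\pi\,\mathrm da$ is continuous there. The second example shows that admissibility does not guarantee this.

**Example 2** Let $T=1/2$, $\mathcal A=[0,1]$ and $\gamma>0$, and let $b,\sigma,r,h,\beta$ vanish. Put $\pi(a|0)=1$ and

$$\pi(a|t)=1-t+te^{1/t}\,\mathbf 1_{\{a\le e^{-1/t}\}},\qquad t>0.$$

This policy is admissible. Its entropy is continuous for $t>0$ and tends to $-1$ as $t\downarrow0$, while $\mathcal E_\pi(0)=0$. Thus $J(t)=\gamma\int_t^T\mathcal E_\pi(u)\,\mathrm du$ is continuously differentiable, $q=J'$, and $\langle q\rangle_\pi(0)=\gamma\ne0$.

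## Acknowledgments

The characterizations are due to Jia and Zhou, as is the use of (2) together with (F1). Reading off a generator from a derivative at the initial time is a classical device, and no priority is claimed for it. Lemma 2 is the standard verification argument of stochastic control (Yong and Zhou, 1999, Chapter 5), which also underlies policy improvement theorems, and (6) is Gibbs' inequality. The contribution of this note is the reduction of the theorems to these steps, the resulting one-grid statements, and the two examples.

## References

M. Asero, E. Bandini, A. Cosso, and L. Perelli. Continuous-time q-learning with nonsmooth value functions: a BSDE approach. *arXiv:2610.20169*, 2026.

C. Bender and N. T. Thuan. On the grid-sampling limit SDE. *arXiv:2410.07778*, 2024.

T. R. Bielecki, T. Mastrolia, and H. Yan. Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. *arXiv:2608.19151*, 2026.

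L. Bo, Y. Huang, X. Yu, and T. Zhang. Continuous-time q-learning for jump-diffusion models under Tsallis entropy. *arXiv:2407.03888*, 2024.

Z. Cheng, X. Guo, and Y. Zhang. Deterministic policy gradient for reinforcement learning with continuous time and state. *arXiv:2509.23711*, 2025.

X. Gao, L. Li, and X. Y. Zhou. Reinforcement learning for jump-diffusions, with financial applications. *arXiv:2405.16449*, 2024.

Y. Jia and X. Y. Zhou. q-Learning in continuous time. *Journal of Machine Learning Research*, 24(161):1–61, 2023.

Y. Jia and X. Y. Zhou. Erratum to "q-Learning in continuous time". https://www.jmlr.org/papers/volume24/22-0755/erratum.pdf.

Y. Jia, D. Ouyang, and Y. Zhang. Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. *arXiv:2503.09981*, 2025.

N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

J. Liu. Continuous-time reinforcement learning for N-player stochastic differential games with exploratory policies. *arXiv:2607.19928*, 2026.

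H. Meng, N. Chen, and X. Gao. Reinforcement learning for continuous-time jump Markov decision processes with applications to network dynamic pricing. *arXiv:2608.20680*, 2026.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

L. Szpruch, T. Treetanthiploet, and Y. Zhang. Optimal scheduling of entropy regularizer for continuous-time linear-quadratic reinforcement learning. *SIAM Journal on Control and Optimization*, 62(1):135–166, 2024.

J. Yong and X. Y. Zhou. *Stochastic Controls: Hamiltonian Systems and HJB Equations*. Springer, 1999.
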